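# LIMIT LAWS FOR THE KERNEL ESTIMATE OF MATUSITA'S AFFINITY OF SEVERAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $f_1,\dots,f_r$ be densities on $\mathbb R^d$, with affinity $\rho=\int(f_1\cdots f_r)^{1/r}$. Let $\hat\rho$ be obtained by substituting kernel estimates from $r$ independent samples of size $n$, the kernel being a bounded density $k$ with $\int k^{1/r}<\infty$. We bound the Wasserstein distance between $\hat\rho$, standardized by its mean and variance, and the normal law. The bound requires nothing of the distributions or of the bandwidth.

For bandwidths $a_n\to0$ with $na_n^d\to\infty$ we show the following.

(i) If the densities are equal, $\hat\rho$ is always asymptotically normal about its mean.

(ii) It is so for all bounded densities with $\rho>0$ if and only if $n^{r-2}a_n^{(2r-2)d}\to0$. If this sequence is unbounded, a single set of bounded densities yields every infinitely divisible law without negative jumps as a subsequential limit.

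(iii) For kernels of bounded support, the normal approximation is uniform over uniformly bounded, overlapping densities if and only if $n^{2r-2}a_n^{(3r-2)d}\to0$. For such kernels, three beta densities give an explicit nonnormal limit at the usual bandwidth $n^{-1/5}$.

## 1. Introduction

Let $F_1,\dots,F_r$, $r\ge2$, be distributions on $\mathbb R^d$ with densities $f_1,\dots,f_r$. Their affinity in the sense of Matusita [10] is

$$\rho=\int g(x)\,dx,\qquad g=(f_1\cdots f_r)^{1/r}. \tag{1.1}$$

Ahmad [1] estimates $\rho$ by substituting kernel estimates of the densities. He proves mean square consistency for two distributions on the line, notes that his results carry over to several distributions, and asks for the limiting distribution.

Central limit theorems have since been obtained for related estimates of two-sample functionals. Moon and Hero [11] and Kandasamy et al. [7] treat smooth densities bounded away from zero. Berrett and Samworth [2] replace the lower bound by integrability conditions. These theorems are centered at the true value, and they concern situations in which the first order term dominates. Sreekumar, Goldfeld and Kato [14] obtain limit laws for the Hellinger distance with a fixed amount of smoothing.

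For the affinity, the first order variance is

$$\sigma_0^2=r^{-2}\sum_{i=1}^r\int\frac{(g-\rho f_i)^2}{f_i}\,dx, \tag{1.2}$$

where $0/0=0$. It vanishes when the densities agree. For $r\ge3$ it can also be infinite, as it is for centered normal densities with standard deviations $1,2,2$. A general theory therefore cannot rest on linearization. The closest model for such a theory is the theorem of Giné, Mason and Zaitsev [6] on the $L_1$ deviation of a kernel estimate, which holds for every density and is centered at the mean.

In this paper we prove one normal approximation bound for all distributions. From it we find the exact ranges of bandwidths in which normality holds for all bounded overlapping densities, pointwise and uniformly. We also exhibit nonnormal limits outside these ranges.

Let $X_{i1},X_{i2},\dots$, $1\le i\le r$, be independent samples from the $F_i$. Put $\alpha=1/r$ and $\beta=1-\alpha$. Let $k$ be a probability density with

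$$\sup k\le1,\qquad c_k=\int k^{\alpha}(u)\,du<\infty. \tag{1.3}$$

Any bounded kernel meets the first condition after a change of scale. The second holds for the normal kernel and for kernels of bounded support. For $a=a_n>0$ put $\Lambda=na^d$ and

$$\hat f_i(x)=\Lambda^{-1}\sum_{j=1}^nk\Big(\frac{x-X_{ij}}a\Big),\qquad \hat\rho=\int(\hat f_1\cdots\hat f_r)^{\alpha}\,dx. \tag{1.4}$$

Let $s_n^2=\operatorname{Var}\hat\rho$. Let $\Delta_n$ be the Wasserstein distance $d_W$, defined by 1-Lipschitz test functions, between $(\hat\rho-E\hat\rho)/s_n$ and $N(0,1)$. Thus $\Delta_n\le2$, and we put $\Delta_n=2$ if $s_n=0$. The local imbalance of the samples is measured by

$$J=\sup_u\Big(\frac{1+\max_im_i(u)}{1+\min_im_i(u)}\Big)^{\beta},\qquad m_i(u)=nEk(u-X_{i1}/a). \tag{1.5}$$

The quantities in (1.4) and (1.5) make sense even when the $F_i$ have no densities.

As in [6], we pass to Poisson sample sizes. We then use the second order Poincaré method, due to Chatterjee [4] and, for Poisson processes, to Last, Peccati and Schulte [9]. This method needs a lower bound for the variance that matches its error terms. Schulte and Trapp [13] obtain such bounds by reversing the Poincaré inequality under a hypothesis on second differences. The main new point here is that for the affinity, reversed inequalities of every order hold with no hypothesis at all; see (2.6).

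Throughout, (1.3) is assumed. Except in Theorem 2.1 we also assume that $a_n\to0$ and $\Lambda\to\infty$.

## 2. Main results

**THEOREM 2.1.** *For arbitrary distributions $F_1,\dots,F_r$, every $n\ge1$ and every $a>0$,*

$$\Delta_n\le C\Big(\frac{J}{ns_n}+n^{-1/4}\Big), \tag{2.1}$$

*where $C$ depends only on $r$ and $c_k$.*

**PROOF.** *Step 1. Poisson samples.* Let $N_1,\dots,N_r$ be Poisson variables with mean $n$, independent of each other and of the samples. The points $(X_{ij}/a,i)$, $j\le N_i$, form a Poisson process $\eta$. Its intensity is $\lambda=\lambda_1+\dots+\lambda_r$, where $\lambda_i$ has mass $n$ and is carried by the points of type $i$. For $x=(y,i)$ write $k_u(x)=k(u-y)$. Let $S_i(u)$ be the sum of $k_u$ over the points of type $i$, and put

$$\xi_i(u)=S_i(u)^\alpha,\qquad \Psi=\int\xi_1(u)\cdots\xi_r(u)\,du.$$

Then $ES_i=m_i$ and $\int m_i=n$. By Hölder's inequality $\Psi\le\prod N_i^\alpha$. When every $N_i$ is replaced by $n$, $\Psi$ becomes $n\hat\rho$. Let

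$$G=\Psi-E\Psi-\sum_i\gamma_i(N_i-n),\qquad \gamma_i=n^{-1}\operatorname{Cov}(\Psi,N_i),\qquad \sigma^2=EG^2. \tag{2.2}$$

We use three known facts about functionals $H$ of $\eta$ that are bounded by a polynomial in the number of points. (If $\lambda$ has atoms, attach independent uniform marks to the points.) Write $D_xH=H(\eta+\delta_x)-H(\eta)$, and let $D^j$ denote the iterated difference.

(a) *Chaos expansion* [8]. There is an orthogonal expansion $H=\sum_{j\ge0}H_j$ in multiple integrals, with $EH_j^2=\frac1{j!}\int(ED^jH)^2d\lambda^j$. Put $\|H\|_{(q)}^2=\sum_j(1+j)^qEH_j^2$. Then

$$\operatorname{Var}H\le E\int(D_xH)^2\lambda(dx),\qquad \int\|D_xH\|_{(q)}^2\lambda(dx)\le\|H\|^2_{(q+1)}. \tag{2.3}$$

Also $\operatorname{Cov}(H,\int\psi\,d\eta)=\int\psi(x)ED_xH\,\lambda(dx)$ for bounded $\psi$.

(b) *Product formula* [8]. Call $Z=\int\psi\,d(\eta-\lambda)$ *standard* if $|\psi|\le1$ and $\int\psi^2d\lambda\le1$. For a multiple integral $I_j(h)$,

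$$ZI_j(h)=I_{j+1}(\psi\otimes h)+jI_j(\psi h)+jI_{j-1}\Big(\int\psi h\,d\lambda\Big),$$

where in the last two terms $\psi$ acts on one argument of $h$. Each term has $L_2$ norm at most $(1+j)\|I_j(h)\|_2$. Hence $\|ZH\|_{(q)}\le C_q\|H\|_{(q+2)}$.

(c) *Stein's bound* ([12], Theorem 3.1, and [9], Section 3). Form $\eta^\tau$ by keeping each point of $\eta$ with probability $\tau$ and adding an independent Poisson process of intensity $(1-\tau)\lambda$. Put

$$U_x=\int_0^1E[D_xG(\eta^\tau)\mid\eta]\,d\tau,\qquad \Gamma=\int D_xG\;U_x\,\lambda(dx).$$

Then $D_yU_x=\int_0^1\tau E[D^2_{xy}G(\eta^\tau)\mid\eta]\,d\tau$, and if $\sigma>0$,

$$d_W(G/\sigma,N(0,1))\le\sigma^{-2}(\operatorname{Var}\Gamma)^{1/2}+\sigma^{-3}E\int(D_xG)^2|U_x|\,\lambda(dx). \tag{2.4}$$

Finally, let $\nu(dt)$ be the multiple of $t^{-1-\alpha}dt$ on $(0,\infty)$ for which $z^\alpha=\int(1-e^{-tz})\nu(dt)$. For given $i$ and $u$, put $A_t(x)=1-e^{-tk_u(x)}$ if $x$ has type $i$, and $A_t(x)=0$ otherwise. Put $\phi(t)=\int A_t\,d\lambda$. Then $Ee^{-tS_i(u)}=e^{-\phi(t)}$ and, for $j\ge1$,

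$$D^j_{x_1\dots x_j}\xi_i(u)=(-1)^{j-1}\int A_t(x_1)\cdots A_t(x_j)\,e^{-tS_i(u)}\,\nu(dt). \tag{2.5}$$

*Step 2. Reversed Poincaré inequalities.* We show that for every integer $q\ge2$,

$$\|G\|_{(q)}\le C_q\,\sigma, \tag{2.6}$$

where $C_q$ depends only on $q$ and $r$.

Fix $u,v$ and put $c_i(j)=\frac1{j!}\int ED^j\xi_i(u)\,ED^j\xi_i(v)\,d\lambda^j$. By (2.5) these numbers are nonnegative. By independence of the samples, for $j\ge2$,

$$EG_j^2=\iint\sum_{j_1+\dots+j_r=j}c_1(j_1)\cdots c_r(j_r)\,du\,dv.$$

Use $1+j\le\prod(1+j_i)$ and group the terms according to the values of $\min(j_i,2)$. It is then enough to prove, for each $i,u,v$, that

$$\sum_{j\ge2}(1+j)^qc_i(j)\le C_q\sum_{j\ge2}c_i(j). \tag{2.7}$$

Define

$$\kappa(t,w)=\int(1-e^{-tk_u})(1-e^{-wk_v})\,d\lambda_i,\qquad \Phi(t,w)=\int(1-e^{-tk_u-wk_v})\,d\lambda_i,$$

and $d\mu=e^{-\Phi}\nu(dt)\nu(dw)$. By (2.5), $c_i(j)=\int e^{-\kappa}\kappa^j/j!\,d\mu$ for $j\ge1$. Therefore

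$$\sum_jj(j-1)\cdots(j-q+1)\,c_i(j)=\int\kappa^qd\mu,\qquad \sum_{j\ge2}c_i(j)\ge\frac1{2e}\int\min(\kappa,1)^2d\mu.$$

So (2.7) will follow from

$$\int\kappa^qd\mu\le C_q\int\min(\kappa,1)^2d\mu. \tag{2.8}$$

The left side is finite, since $\kappa\le n\min(t,1)\min(w,1)$.

Let $T>1$. Let $\kappa_0,\kappa_1,\kappa_2$ be the integral defining $\kappa$, restricted respectively to the sets $\{tk_u>T,\ wk_v>T\}$, $\{tk_u\le T\}$ and $\{wk_v\le T\}$. Then $\kappa^q\le3^q(\kappa_0^q+\kappa_1^q+\kappa_2^q)$.

We have $\kappa_0(t,w)\le3\kappa(t/T,w/T)$ and $\Phi(t,w)\ge\Phi(t/T,w/T)$. A change of variables gives

$$\int\kappa_0^qd\mu\le3^qT^{-2\alpha}\int\kappa^qd\mu.$$

Choose $T$ with $9^qT^{-2\alpha}=1/2$. The contribution of $\kappa_0$ is then absorbed in the left side of (2.8).

For $\kappa_1$, fix $t$ and let a prime denote differentiation in $w$. The function $\kappa_1^qe^{-\Phi}w^{-\alpha}$ vanishes at $w=0$ and at $w=\infty$. Integrating its derivative in $w$, and then integrating in $t$, we obtain

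$$\alpha\int\kappa_1^qd\mu=\int\big(q\kappa_1^{q-1}w\kappa_1'-\kappa_1^qw\Phi'\big)d\mu.$$

The restriction $tk_u\le T$ gives $\kappa_1'\le e^T\Phi'$. So the last integrand is nonpositive where $\kappa_1\ge qe^T$. Elsewhere it is at most $q\kappa_1^q\le C_q\min(\kappa,1)^2$, because $w\kappa_1'\le\kappa_1$ by concavity. The same argument applies to $\kappa_2$. This proves (2.8), and hence (2.6).

*Step 3. Bounds for the differences.* Write $Y\preceq b$ if $|Y|$ is bounded by a mixture of products of at most $4r$ factors $1+Z^2$, each $Z$ standard, where the mixing measure is nonrandom and has mass at most $b$. By (b),

$$Y\preceq b\quad\text{implies}\quad E\big(|Y|H^2\big)\le Cb\,\|H\|_{(8r)}^2\quad\text{and}\quad\|Y\|_2\le Cb. \tag{2.9}$$

Fix $i$ and $u$. The variable $Z_t=(1+\phi(t))^{-1/2}\int A_t\,d(\eta-\lambda)$ is standard, and

$$e^{-tS_i(u)}\le C(1+\phi(t))^{-2}(1+Z_t^2)^2.$$

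Indeed, $tS_i(u)\ge\int A_t\,d\eta$. If the last integral is at least $\phi(t)/2$, the bound is clear. Otherwise $1+Z_t^2\ge(1+\phi(t))/4$. Now put

$$e_i(u,x)=\int\frac{A_t(x)}{1+\phi(t)}\,\nu(dt),\qquad e_i(u,x,y)=\int\frac{A_t(x)A_t(y)}{(1+\phi(t))^2}\,\nu(dt).$$

From (2.5), and because $(S_i-m_i)/(1+m_i)^{1/2}$ is standard,

$$\xi_i\preceq C(1+m_i)^\alpha,\qquad D_x\xi_i\preceq Ce_i(u,x),\qquad D^2_{xy}\xi_i\preceq Ce_i(u,x,y).$$

Both the supremum and the $\lambda$-integral of $e_i(u,x,y)$ over $y$ are at most $e_i(u,x)$. Also $\frac12m_i\min(t,1)\le\phi(t)\le m_it$ and $A_t\le\min(1,tk_u)$. Splitting the integral for $e_i(u,x)$ at $t=1$ gives the first of the bounds

$$e_i(u,x)\le Ck_u(x)^\alpha(1+m_i)^{-\beta},\qquad \int e_i(u,x)\lambda(dx)\le\int\min(1,m_it)\,\nu(dt)=Cm_i^\alpha.$$

Multiply the bounds for the $r$ factors and integrate over $u$. Since $(1+m_i)^{-\beta}\prod_{l\ne i}(1+m_l)^\alpha\le J$, and $\gamma_i$ is an average of $ED_x\Psi$, we find a symmetric function $b$ such that

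$$D_xG\preceq CJ,\qquad D^2_{xy}G\preceq b(x,y),\qquad \sup_yb(x,y)+\int b(x,y)\lambda(dy)\le CJ. \tag{2.10}$$

These bounds involve at most $2r$ factors $1+Z^2$, so any two of them may be multiplied.

Write $K_{xy}=|D^2_{xy}G|$ and $K_y=\int K_{xy}\lambda(dx)$, so that $K_y\preceq CJ$. We may also take $L_2$ norms factor by factor, using Minkowski's inequality, independence of the samples, and $\|\xi_l\|_2\le m_l^\alpha$, which holds because $2\alpha\le1$. Since $\int\prod m_l^\alpha\le n$, this gives

$$\int\|K_y\|_2\,\lambda(dy)\le Cn,\qquad \Big\|\int D^j\Psi\,d\lambda_{i_1}\cdots d\lambda_{i_j}\Big\|_2\le Cn \tag{2.11}$$

for distinct types $i_1,\dots,i_j$.

*Step 4. Normal approximation of $G$.* For fixed $\tau$, the deleted, kept and added points in (c) together form one Poisson process. A functional of $\eta$ or of $\eta^\tau$ keeps its norms $\|\cdot\|_{(q)}$ when regarded as a functional of this process, and standard variables remain standard. Hence (2.9) applies to products involving both $\eta$ and $\eta^\tau$. Let a star denote evaluation at $\eta^\tau$.

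By (2.10), (2.9), (2.3) and (2.6),

$$E\int(D_xG)^2|D_xG^*|\,\lambda(dx)\le CJ\sigma^2.$$

So the last term of (2.4) is at most $CJ/\sigma$.

Next, $D_y(D_xG\,U_x)=D^2_{xy}G\,U_x+D_xG\,D_yU_x+D^2_{xy}G\,D_yU_x$. By (2.3) and Jensen's inequality, $\operatorname{Var}\Gamma$ is at most three times the average over $\tau$ of

$$E\int\Big\{\Big(\int K_{xy}|D_xG^*|\lambda(dx)\Big)^2+\Big(\int K^*_{xy}|D_xG|\lambda(dx)\Big)^2+\Big(\int K_{xy}K^*_{xy}\lambda(dx)\Big)^2\Big\}\lambda(dy).$$

By Schwarz's inequality the first term contributes at most

$$\int E\Big[(D_xG^*)^2\int K_{xy}K_y\,\lambda(dy)\Big]\lambda(dx).$$

The inner integral is $\preceq CJ^2$. By (2.9), (2.3) and (2.6), the contribution is at most $CJ^2\sigma^2$. The second term is treated in the same way.

The third square is at most $\int K_{xy}^2\lambda(dx)\int(K^*_{xy})^2\lambda(dx)$, and the last factor is $\preceq CJ^2$. Its contribution is therefore at most $CJ^2\iint\|D^2_{xy}G\|^2_{(8r)}d\lambda^2\le CJ^2\sigma^2$. Thus

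$$d_W(G/\sigma,N(0,1))\le CJ/\sigma. \tag{2.12}$$

*Step 5. Return to fixed sample sizes.* Let $\Theta_i$ denote the replacement of $N_i$ by $n$, and put $\partial_iH=n^{-1/2}\int D_xH\,\lambda_i(dx)$. We claim that, with the other samples held fixed,

$$E(\Theta_iH-H)^2\le6n^{-1/2}E\int(D_xH)^2\lambda_i(dx)+2E(\partial_iH)^2. \tag{2.13}$$

Let $H[j]$ be $H$ evaluated on the first $j$ observations of sample $i$. Then

$$H[j+1]-H[j]=M_j+n^{-1/2}(\partial_iH)[j],$$

where the $M_j$ are martingale differences with $EM_j^2\le n^{-1}E\int(D_xH[j])^2\lambda_i(dx)$. Sum over $I=\{j:\min(n,N_i)\le j<\max(n,N_i)\}$, which is independent of the observations. The left side of (2.13) is then at most

$$2\sum_jP(j\in I)\,EM_j^2+\frac2n\sum_jE\big(|N_i-n|;\,j\in I\big)\,E(\partial_iH)[j]^2.$$

For the Poisson law, $E(|N_i-n|;\,j\in I)=nP(N_i=j)$. The conditional mean of $|N_i-n|$ given $j\in I$ is at least $E(N_i-n)^+=nP(N_i=n)\ge n^{1/2}/e$. Hence $P(j\in I)\le e\,n^{1/2}P(N_i=j)$, and (2.13) follows.

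Now write

$$n\hat\rho-E\Psi-G=\sum_{\emptyset\ne A\subset\{1,\dots,r\}}\ \prod_{i\in A}(\Theta_i-1)G,$$

and apply (2.13) for each $i\in A$ in turn. Operations on different samples commute. Since $(\partial_iH)^2\le\int(D_xH)^2d\lambda_i$, every resulting term that uses the first part of (2.13) at least once is at most $Cn^{-1/2}\|G\|_{(r)}^2\le Cn^{-1/2}\sigma^2$.

The remaining term is a multiple of $E(\prod_{i\in A}\partial_iG)^2$. If $|A|\ge2$, it is at most $Cn^{2-|A|}\le C$ by (2.11). If $A=\{i\}$, then $E\partial_iG=0$ by the choice of $\gamma_i$. In that case (2.3), (2.10) and (2.11) give

$$E(\partial_iG)^2\le n^{-1}\int\|K_y\|_2^2\,\lambda(dy)\le CJ.$$

Since $J\ge1$, and centering does not increase an $L_2$ norm,

$$|ns_n-\sigma|\le\|n(\hat\rho-E\hat\rho)-G\|_2\le C(n^{-1/4}\sigma+J^{1/2}). \tag{2.14}$$

In proving (2.1) we may assume that $J/(ns_n)+n^{-1/4}$ is below a small constant. Then (2.14) gives $\frac12\le\sigma/(ns_n)\le2$, and (2.1) follows from (2.12) and (2.14). ∎

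For fixed densities the decisive quantity is

$$\omega_n=n^{r-2}a_n^{(2r-2)d}=(\Lambda^\beta n^{-1/2})^{2r}.$$

**THEOREM 2.2.** *Let $f_1,\dots,f_r$ be fixed densities with $\rho>0$. Then $\liminf ns_n^2\ge\sigma_0^2$. Moreover $\Delta_n\to0$ in each of the following cases:*

(i) *$f_i\le Bf_l$ for some $B$ and all $i,l$, in particular when the densities are equal;*

(ii) *the densities are bounded and $\omega_n\to0$;*

(iii) *$r=2$.*

**PROOF.** If $p_i,q_i$ are nonnegative functions with integrals at most $M$, Hölder's inequality gives

$$\Big|\int\prod p_i^\alpha-\int\prod q_i^\alpha\Big|\le M^\beta\sum_i\|p_i-q_i\|_1^\alpha. \tag{2.15}$$

By Devroye [5], $E\|\hat f_i-f_i\|_1\to0$ for every density. Replacing $n$ observations by $N_i$, with the same factor $\Lambda^{-1}$, changes the estimate by $|N_i-n|/n$ in $L_1$. Thus $E\Psi/n\to\rho$. We derive two lower bounds for $\sigma$.

For the first, fix $i$ and a Borel set $A$. For $|t|<1$ let $\chi_n(t)$ be the value of $E\Psi/n$ when the intensity $nf_i$ of the $i$th Poisson sample is replaced by $n(1+t1_A)f_i$. The argument just given shows that $\chi_n(t)\to\int(1+t1_A)^\alpha g$.

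Differentiation of the Poisson probabilities shows that $n\chi_n'$ and $n\chi_n''$ are the $\lambda_i$-integrals, over points coming from $A$, of the expected first and second differences of $\Psi$. By (2.5), $\chi_n$ is concave, and so $\chi_n'(0)\to\alpha\int_Ag$. Hence, for simple functions $\psi_i$,

$$n^{-1}\operatorname{Cov}\Big(G,\sum_i\sum_{j\le N_i}\psi_i(X_{ij})\Big)\to\alpha\sum_i\int\psi_i(g-\rho f_i).$$

The double sum has variance $n\sum_i\int\psi_i^2f_i$. Apply Schwarz's inequality and take the supremum over the $\psi_i$ to get

$$\liminf\sigma^2/n\ge\sigma_0^2. \tag{2.16}$$

Since $J\le(1+n)^\beta$, the first assertion follows from (2.14).

The second bound holds for all distributions and all $R>0$:

$$\sigma\,P^{1/2}\big(|X_{11}-X_{21}|\le2Ra\big)\ge\alpha^2\frac{E\Psi}n-2\Big(\int_{|u|>R}k\Big)^\alpha. \tag{2.17}$$

To prove it, let $h(x,y)=ED^2_{xy}\Psi\ge0$ for $x$ of type 1 and $y$ of type 2. By (a), $\sigma^2\ge\iint h^2d\lambda_1d\lambda_2$. Deleting a point $x$ of type $i$ lowers $\xi_i(u)$ by an amount between $\alpha k_u(x)S_i^{-\beta}$ and $k_u(x)S_i^{-\beta}$. By Mecke's formula, the expected sum of these amounts over the points in any set equals the $\lambda_i$-integral of $ED_x\xi_i(u)$ over that set.

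Over the whole space, this integral therefore lies between $\alpha E\xi_i(u)$ and $m_i(u)^\alpha$. Over the points farther than $R$ from $u$, it is at most $(\int_{|x-u|>R}k_u\,d\lambda_i)^\alpha$. It follows that $\iint h\,d\lambda_1d\lambda_2\ge\alpha^2E\Psi$. By Hölder's inequality, pairs more than $2R$ apart contribute at most $2n(\int_{|u|>R}k)^\alpha$ to this double integral. Schwarz's inequality on the remaining pairs gives (2.17).

By (2.1) and (2.14), it remains to show that $J/\sigma\to0$. In case (i), $J\le B^\beta$, while (2.17) with $R$ large shows that $\sigma\to\infty$.

In the other cases we may assume that the densities are not all equal. Then $\sigma_0>0$, and by (2.16) we need only $J=o(n^{1/2})$. In case (ii) this follows from $J=O(\Lambda^\beta)$. In case (iii) it follows from $J^2\le1+\max_i\sup m_i$ and the bound $m_i/n\le Ma^d+\int_{f_i>M}f_i$, which holds for every $M$. ∎

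For the three normal densities mentioned after (1.2), the rate $n^{-1/2}$ thus fails, yet $\hat\rho$ is asymptotically normal when $na_n^4\to0$. The next theorem shows that the condition $\omega_n\to0$ is exact.

**THEOREM 2.3.** *Let $r\ge3$.*

(i) *If $\omega_n\not\to0$, there are bounded densities with $\rho>0$ such that $(\hat\rho-b_n)/c_n$ does not converge in law to $N(0,1)$ for any constants $b_n$ and $c_n>0$.*

(ii) *If $\omega_n$ is unbounded, there are bounded densities with $\rho>0$ for which every infinitely divisible law with Lévy measure carried by $(0,\infty)$ is the limit of $(\hat\rho-b_n)/c_n$ along a subsequence, for suitable $b_n$ and $c_n>0$.*

**PROOF.** In this proof $S_i$ and $\Psi$ are formed from samples of size $n$.

*A variance bound.* For any Borel set $U$,

$$\operatorname{Var}\int_U\prod_lS_l^\alpha\,du\le6c_k\sum_i\int_U\frac{\prod_lm_l^{2\alpha}}{m_i}\,du. \tag{2.18}$$

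This remains true if only the observations in a given region are used in forming the $S_l$ and their means $m_l$.

Indeed, by the Efron–Stein inequality ([3], Theorem 3.1), the variance is at most the expected sum of the squared changes caused by deleting one observation. Put $W_i=\prod_{l\ne i}S_l^\alpha$. For a point $x$ of type $i$, the squared change is at most

$$\Big(\int_Uk_u(x)S_i^{-\beta}W_i\,du\Big)^2\le c_k\int_Uk_u(x)^{2-\alpha}S_i^{-2\beta}W_i^2\,du.$$

Since $k_u(x)\le\min(S_i,1)$, the sum over these points is at most

$$c_k\int_U1_{\{S_i>0\}}\min(1,S_i^{2\alpha-1})\,W_i^2\,du.$$

Now $EW_i^2\le\prod_{l\ne i}m_l^{2\alpha}$. Also $P(S_i<m_i/2)\le4/m_i$, which gives $E\min(1,S_i^{2\alpha-1})\le6m_i^{2\alpha-1}$. This proves (2.18).

*Islands.* Given $h,\theta,\ell>0$ and an integer $p$, take a cube of side $\ell a_n$. Cut it into $p(r-1)$ equal parallel slabs, labelled $2,\dots,r$ cyclically. On a slab labelled $l$, let $f_l=(r-1)h$, and let all the other densities equal $\theta/(\ell^d\Lambda)$. We call this an island. Let $\Psi'$ be the value of $\Psi$ computed from the observations on it.

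After translation and division by $a_n$, the island becomes $Q=[0,\ell]^d$. As $n\to\infty$, its points of type 1 converge in total variation to a uniform Poisson process on $Q$ with mean number $\theta$. Let $S$ be the kernel sum of that process. For $l\ge2$, the law of large numbers in $L_1$ gives $S_l/\Lambda\to k*g_l$ in probability, where $g_l$ equals $(r-1)h$ on the slabs labelled $l$ and $0$ elsewhere. By (2.15),

$$\Lambda^{-\beta}\Psi'\to\int S^\alpha\prod_{l\ge2}(k*g_l)^\alpha\quad\text{in law}.$$

As $p\to\infty$, $k*g_l\to h\,k*1_Q$ pointwise, and hence in $L_1$. The limit above then tends to $h^\beta\int S^\alpha(k*1_Q)^\beta$.

The last integral is at most $c_k$ times the number of points. As $\ell\to\infty$, the points move away from each other and from the boundary of $Q$. Integrating over large disjoint balls around them shows that this upper bound is attained in the limit.

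Thus, by choosing $\ell$, then $p$, then $n$ large, we can bring the law of $\Psi'/(c_kh^\beta\Lambda^\beta)$ arbitrarily close to the Poisson law with mean $\theta$. The contributions of finitely many islands are asymptotically independent.

*Adding islands.* Call a set of densities admissible if they have bounded support and bounded mutual ratios, and $V=\sum_i\int g^2/f_i<2r$. We start with $r$ uniform densities on $[0,1]^d$, for which $V=r$.

To an admissible set add finitely many islands, and multiply each old density by the factor $1-o(1)$ that restores total mass one. For large $n$ we have $g^2/f_i\le(r-1)h$ on an island, and the volume of the island tends to zero. So the new set is admissible for large $n$, and its $L_1$ distance from the old one tends to zero.

For fixed $n$, move the islands far from each other and from the old support. By (2.15), $n\hat\rho$ then differs arbitrarily little, in probability, from the sum of the island contributions and the contribution $\Psi''$ of the old region.

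On a cone of vectors with bounded coordinate ratios, the integrand in (2.18) is Lipschitz and homogeneous of degree one. The smoothed old densities lie in such a cone and converge in $L_1$. Hence

$$\limsup_n n^{-1}\operatorname{Var}\Psi''\le6c_kV<12rc_k. \tag{2.19}$$

Repeat this operation at sample sizes $n_1<n_2<\cdots$. Choose them so large that the changes made after stage $j$ total at most $1/(jn_j)$ in $L_1$, and that the changes at all stages have a small total. The densities then converge in $L_1$ to densities with $\rho>0$. At sample size $n_j$, the law of $\hat\rho$ under the limiting densities is within $r/j$ in total variation of its law at stage $j$.

*Proof of* (i). Choose $\delta>0$ so that the Poisson law with mean 1 is at Lévy distance more than $2\delta$ from every normal law. Take the $n_j$ from a subsequence on which $\Lambda^\beta\ge cn^{1/2}$ with $c>0$. At every stage use one island, with $\theta=1$ and the same $h$.

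By (2.19), $h$ can be fixed so that $\Psi''/(c_kh^\beta\Lambda^\beta)$ has variance below $\delta^3$ at every stage. At sample size $n_j$, an affine function of $\hat\rho$ is then within Lévy distance $\delta+o(1)$ of the Poisson law. So the Kolmogorov distance of $\hat\rho$ from the family of normal laws, which is affine invariant, does not tend to zero. This excludes a normal limit under any norming.

*Proof of* (ii). Consider the laws of finite sums $c+\sum_lw_lP_l$, where the $P_l$ are independent Poisson variables with means $\theta_l$, all parameters are rational, and $w_l>0$. They are dense among the stated infinitely divisible laws. List them so that each occurs infinitely often, and take the $n_j$ from a subsequence on which $\Lambda^\beta/n^{1/2}\to\infty$.

At stage $j$, use islands with the parameters $\theta_l$ of the $j$th law and with $h_l=(w_l/w)^{1/\beta}$, where $w=\max_lw_l$. By (2.19), the centered contribution of the old region is negligible on the scale $c_k\Lambda^\beta/w$. Hence an increasing affine function of $\hat\rho$ can be brought within Lévy distance $1/j$ of the $j$th law. All the densities are bounded by $r-1$. ∎

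A stronger restriction on the bandwidth is needed if the approximation is to hold uniformly, so that equal, nearly equal and distinct densities are covered together. Let $\mathcal C_B$ be the class of $r$-tuples of densities bounded by $B\ge1$ with $\int_{[0,1]^d}g\ge1/2$.

**THEOREM 2.4.** *For all large $n$,*

$$\sup_{\mathcal C_B}\Delta_n\le C\big(\Lambda^\beta a_n^{d/2}+n^{-1/4}\big), \tag{2.20}$$

*where $C$ depends on $B,k,r,d$. If $k$ has bounded support, then $\sup_{\mathcal C_B}\Delta_n\to0$ for every $B$ if and only if $n^{2r-2}a_n^{(3r-2)d}\to0$. For two samples this condition is $na_n^{2d}\to0$.*

**PROOF.** We return to the Poisson samples. Let $k_a=a^{-d}k(\cdot/a)$. At each point, the Poisson version of $\hat f_i$ has mean $k_a*f_i\le B$ and variance at most $B/\Lambda$. By Hölder's inequality, $\prod(k_a*f_i)^\alpha\ge k_a*g$. Integrating over $[-1,2]^d$ gives $E\Psi/n\ge\frac12-o(1)$, uniformly on $\mathcal C_B$.

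By (2.17), $\sigma\ge ca^{-d/2}$. Also $J\le(1+B\Lambda)^\beta$. So (2.20) follows from (2.1) and (2.14). Since $(\Lambda^\beta a^{d/2})^{2r}=n^{2r-2}a^{(3r-2)d}$, the stated condition is sufficient.

For necessity, pass to a subsequence on which $\Lambda^\beta a^{d/2}\ge c>0$. Take two cubes of side $a$, at distance at least one from each other and from $[0,1]^d$. Define the densities as follows:

- On the first cube, $f_1=1/\Lambda$ and $f_2=\dots=f_r=B$.
- On the second cube, $f_1=B-1/\Lambda$ and the others vanish.
- On $[0,1]^d$, all of them equal $1-Ba^d$.

For large $n$ these densities belong to $\mathcal C_B$. Put

$$\Upsilon=\alpha\sum_iN_i-\Psi=\int\Big(\alpha\sum_iS_i-\prod_iS_i^\alpha\Big)du.$$

Since $k$ has bounded support, $\Upsilon=\Upsilon_0+\Upsilon_1$, where $\Upsilon_0$ comes from $[0,1]^d$ and $\Upsilon_1$ from the two small cubes.

In $\Upsilon_0$ all the $m_i(u)$ have a common value $m$. The integrand is homogeneous of degree one and vanishes to second order when the $S_i$ are equal. It is therefore at most $C\sum_i(S_i^{1/2}-m^{1/2})^2$. Moreover,

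$$E(S_i^{1/2}-m^{1/2})^4\le\min\{E(S_i-m)^2,\ m^{-2}E(S_i-m)^4\}\le4.$$

The integrand has a bounded range of dependence and is carried by a set of volume $O(a^{-d})$. Hence $\operatorname{Var}\Upsilon_0\le Ca^{-d}$, with $C$ independent of $B$.

Next, $\Upsilon_1=\alpha N'-\Psi'$, where $N'$ is the number of points in the small cubes and $\Psi'$ is their contribution to $\Psi$. As for the islands above,

$$\frac{\Psi'}{(B\Lambda)^\beta}\to Y=\int S^\alpha(k*1_{[0,1]^d})^\beta\quad\text{in law},$$

where $S$ is the kernel sum of a unit rate Poisson process on $[0,1]^d$. The left side is bounded in $L_2$, since $\Psi'$ is at most the product of the $\alpha$th powers of the counts in the first cube.

It follows that $(E\Upsilon_1-\Upsilon_1)/(B\Lambda)^\beta$ is bounded in $L_2$ and converges in law to $Y-EY+W$. Here $W$ is an independent $N(0,\frac12)$ variable if $r=2$, and $W=0$ if $r\ge3$. The variable $Y$ is nondegenerate and has an atom at zero. By Cramér's decomposition theorem the limit is not normal, and its law does not depend on $B$.

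Finally, $-G$ is the residual of $\Upsilon$ after linear regression on the $N_i$. The projection of $\Upsilon_1$ on the $N_i-n$ has norm $O(a^{d/2}\Lambda^\beta)$, because $\Upsilon_1$ depends only on a region of probability $Ba^d$. Together with (2.14), this gives

$$\limsup\ (B\Lambda)^{-\beta}\big\|n(\hat\rho-E\hat\rho)+\Upsilon_1-E\Upsilon_1\big\|_2\le C/(cB^\beta).$$

For large $B$, the law of $\hat\rho$ therefore stays away from the family of normal laws, as in Theorem 2.3 (i). ∎

Nonnormal limits also occur for ordinary densities, along the whole sequence of sample sizes.

**THEOREM 2.5.** *Let $d=1$, $r=3$ and $a_n=n^{-1/5}$, and let $k$ have bounded support. Let $f_1(x)=5x^4$ and $f_2(x)=f_3(x)=1$ on $[0,1]$. Then*

$$n^{7/15}(\hat\rho-E\hat\rho)\to Y=\int\bar k(u)^{2/3}\big\{S(u)^{1/3}-E[S(u)^{1/3}]\big\}\,du\quad\text{in law}. \tag{2.21}$$

*Here $\bar k(u)=\int_{-\infty}^uk$, and $S(u)=\sum_jk(u-y_j)$ for a Poisson process $\{y_j\}$ of intensity $5y^4$ on $(0,\infty)$. The integral converges in mean square, and $Y$ is nondegenerate and not normal.*

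**PROOF.** Let $k$ vanish outside $[-R_0,R_0]$. For $R\ge2R_0$ let $Y_R$ be the integral in (2.21) over $u\le R$.

Write $m=ES(u)$. Bernstein's inequality gives $P(|S^{1/2}-m^{1/2}|>z)\le2e^{-3z^2/8}$. Also $|S^{1/3}-m^{1/3}|\le m^{-1/6}|S^{1/2}-m^{1/2}|$, and $m\ge5(u/2)^4$ for $u\ge2R_0$. So the integrand at such $u$ is a centered subgaussian variable with variance parameter at most $Cu^{-4/3}$.

Cut $(R,\infty)$ into intervals of length $2R_0$. The contributions of alternate intervals are independent. It follows that $Y_R$ converges in mean square, and that

$$\log Ee^{\theta(Y-Y_R)}\le C\theta^2R^{-1/3}\quad\text{for all real }\theta.$$

Each $Y_R$ is bounded below. Therefore $\theta^{-2}\log Ee^{-\theta Y}\to0$ as $\theta\to\infty$, which excludes a nondegenerate normal law. By (2.5), all covariances of the integrand are nonnegative, so $\operatorname{Var}Y\ge\operatorname{Var}Y_R>0$.

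Now split $n\hat\rho=\int(S_1S_2S_3)^{1/3}du$ at $u=R$, and divide by $\Lambda^{2/3}=n^{8/15}$. On bounded intervals the points $X_{1j}/a_n$ converge to $\{y_j\}$, while $S_2/\Lambda$ and $S_3/\Lambda$ converge to $\bar k$ in $L_1$. So the part with $u\le R$ converges in law. It is bounded in $L_2$, and after centering its limit is $Y_R$.

For $u>R$ we have $m_2=m_3\le\Lambda$ and $m_1\ge5(u/2)^4m_2/\Lambda$. By (2.18), the variance of the other part is at most

$$C\Lambda^{-4/3}\int_R^\infty\big(m_1^{-1/3}m_2^{4/3}+m_1^{2/3}m_2^{1/3}\big)\,du\le C\big(R^{-1/3}+n^{-1/15}\big).$$

Letting $n\to\infty$ and then $R\to\infty$ proves (2.21). ∎

*Remark 2.1.* The positive results above are centered at $E\hat\rho$. They may be centered at $\rho$ when the bias is $o(s_n)$, which requires further conditions that we have not studied. Theorem 2.3 holds for every centering, including $\rho$.

*Remark 2.2.* Two questions remain open. One is whether the term $n^{-1/4}$ in (2.1), which comes only from Step 5, can be removed. The other is to find a necessary and sufficient condition for asymptotic normality at one given set of densities.
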